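# Reductions between single-index models via harmonic synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian single-index model of generative exponent $k\ge3$ can be learned in polynomial time from about $d^{k/2}$ samples. Joshi, Koubbi, Misiakiewicz and Srebro found that the fastest learners depend on the norms of the inputs: discarding the norms nearly squares the statistical query complexity. We ask whether the norms could also let some polynomial-time algorithm break the sample threshold.

We show that the norms can be forged. From $d^{k/2-\delta}$ normalized samples and $O(\log d)$ guessed bits, we produce in polynomial time almost as many samples of a Gaussian model whose signal is weaker by a factor $d^{O(\delta)}$. Hence, for every link, a noise-tolerant algorithm can beat the exponent $k/2$ with the norms if and only if one can beat it without them. The reduction can also change the link, and all generic links of exponent $k$ are equivalent in the same sense. For odd $k$, hardness of any one of them implies the $d^{k/2}$ lower bound for every light-tailed spherical model for which the harmonic theory predicts it. Finally, we prove the analogous equivalence between tensor PCA and its traceless part. No result assumes that the algorithms are low-degree or use statistical queries.

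## 1 Introduction

In a single-index model (SIM), a label depends on a high-dimensional input through one unknown direction $w\in\mathbb S^{d-1}$. The Gaussian case,
$$x\sim\mathsf N(0,I_d),\qquad y\mid x\sim\rho(\cdot\mid\langle w,x\rangle),$$
is a standard example of a statistical-to-computational gap. Here the link $\rho$ is the law of a pair $(Y,G)$ with $G\sim\mathsf N(0,1)$. Let $h_n$ be the orthonormal Hermite polynomials. Damian et al. [DPLB24] introduced the *generative exponent*
$$k=\min\{n\ge1:\zeta_n\ne0\},\qquad \zeta_n(Y)=\mathbb E[h_n(G)\mid Y].$$
They showed that $d^{k/2}$ is the sample threshold for statistical query (SQ) and low-degree algorithms. Throughout, $k\ge3$ is fixed.

Joshi, Koubbi, Misiakiewicz and Srebro [JKMS25] wrote $x=rz$ with $r=\|x\|$ and expanded the model in spherical harmonics of $z$. For $\ell\le k$ of the same parity as $k$, their degree-$\ell$ coefficient satisfies
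$$\|\xi_\ell\|_2^2\asymp d^{-(k-\ell)/2}\ \text{ if $r$ is observed},\qquad \|\xi_\ell\|_2^2\asymp d^{-(k-\ell)}\ \text{ if $r$ is discarded}.\tag{1}$$
The norm thus moves signal into degrees one and two, where it can be read in time $\widetilde O(d^{k/2+1})$. Without the norm, their SQ lower bound rises to $d^k$.

The low-degree sample threshold is $d^{k/2}$ in both cases. This does not settle the matter for general algorithms, since the Gaussian model has extra structure and that structure is known to be useful.

> *Could a polynomial-time algorithm use the norms to break the $d^{k/2}$ threshold, while the normalized problem remains hard? Could the answer depend on the link?*

We answer these questions by reductions. The obstacle is visible in (1): a reduction must create low-degree signal that its input lacks, without knowing $w$. No transformation of single samples can do this (Remark 4.1).

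### 1.1 Summary of main results

We call an algorithm *noise-tolerant* if its sample size grows polynomially in $1/s$ when the index is observed with correlation $s$. Spectral methods and tensor unfolding have this property. Section 2 gives the definition.

**Forging the norm.** For every link, a noise-tolerant polynomial-time algorithm can beat the exponent $k/2$ on Gaussian inputs if and only if one can beat it on normalized inputs. No regularity of the link is needed.

**Changing the link.** The answer depends on the link only through the additive semigroup generated by $\{n\geq1:\zeta_n\ne0\}$. In particular, it is the same for all *full* links of exponent $k$, meaning those with $\zeta_k,\dots,\zeta_{2k-1}$ all nonzero.

**General spherical models.** Both statements follow from one simulation theorem (Theorem 1). It synthesizes any spherical model whose harmonic coefficients lie below an explicit envelope. For odd $k$ and a full link, the powers of $d$ in this envelope are exactly those for which [JKMS25] predict that $d^{k/2}$ samples are needed.

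| An improved algorithm for | gives one for | Reference |
|---|---|---|
| the Gaussian model with link $\rho$ | the normalized model with link $\rho$ | Corollary 1 |
| any Gaussian model of exponent $k$ | every full normalized model of exponent $k$ | Theorem 3 |
| any spherical model satisfying (3) | every full normalized model of exponent $k$ | Theorem 2 |
| tensor PCA | traceless tensor PCA | Theorem 4 |

*Table 1. "Improved" means a polynomial saving over $d^{k/2}$ samples, or over signal strength $d^{k/4}$ for tensor PCA.*

**The main idea.** The squared norm is the quadratic form of $A=I_d$. It is useful because $w^{\mathsf T}Aw/\|A\|_F=d^{-1/2}$ for every $w$. A traceless matrix chosen in advance typically achieves only $d^{-1}$. However, from $\theta d^{k/2}$ normalized samples, with $\theta\ll1$, one can compute a traceless matrix that achieves about $\theta d^{-1/2}$. We use its quadratic form in place of the norm. We evaluate the form on coordinates that are then thrown away, so its large estimation error affects the output only through a few scalars. These scalars can be guessed.

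Sections 3 and 4 treat spherical and Gaussian targets, and Section 5 treats tensor PCA. The proofs are in the appendices.

### 1.2 Related work

The closest work is [JKMS25], from which we take the model and the harmonic viewpoint. That paper, [DPLB24], and the multi-index extension [LM26] support their thresholds by lower bounds for restricted classes of algorithms. Dudeja and Hsu [DH24] prove memory lower bounds for related problems, including a gap between symmetric and asymmetric tensor PCA that resembles the one caused by normalization. Cryptographic reductions are known for periodic links whose frequency grows with $d$ [BRST21, SZB21]. We know of no earlier reduction from normalized to Gaussian SIMs, or between generic links, at the threshold $d^{k/2}$.

Several of our tools have precedents. Rejection sampling and Gaussian cloning are standard in average-case reductions [MW15, BBH18], and Lou, Bresler and Pananjady [LBP24] build reductions from signed kernels. Brennan and Bresler [BB20] enumerate short advice strings to fill in the missing diagonal entries of a planted tensor. Bresler and Harbuzova [BH26] relate noisy $k$-XOR and tensor PCA of different orders by multiplying observations. They also show that allowing repeated indices is equivalent to observing independent instances of orders $k,k-2,\dots$ with a common signal; Section 5 uses the harmonic version of this decomposition. Our weak estimators are small tensor networks, as in [MW19, KMW24]. Isolating one degree by interpolating a noise operator is classical.

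## 2 Setting and definitions

**Harmonic decomposition.** Let $\tau_d$ be the uniform law on $\mathbb S^{d-1}$, and let $n_{d,\ell}$ be the dimension of the space of degree-$\ell$ spherical harmonics. Let $Q_\ell$ be the Gegenbauer polynomials, orthonormal for the law of one coordinate of $z\sim\tau_d$. Put $P_\ell=Q_\ell/\sqrt{n_{d,\ell}}$, so that $P_\ell(1)=1$.

A *spherical SIM* $\nu_d$ describes a pair $(Y,z)$ in which $z\sim\tau_d$ and $Y$ depends on $z$ only through $\langle w,z\rangle$. An observed radius is treated as part of $Y$. As in [JKMS25], the likelihood ratio against the product of the marginals is assumed square integrable. It equals
$$1+\sum_{\ell\ge1}\xi_\ell(Y)Q_\ell(\langle w,z\rangle),\qquad \xi_\ell(Y)=\mathbb E[Q_\ell(\langle w,z\rangle)\mid Y].$$
The low-degree threshold of [JKMS25] is $\mathsf M_\star(\nu_d)=\inf_\ell\sqrt{n_{d,\ell}}/\|\xi_\ell\|_2^2$.

**Noisy models.** For a signal level $s\in(0,1]$, we consider three families.

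- $\mathsf G_\rho(s)$: we observe $(y,x)$, where $x\sim\mathsf N(0,I_d)$ and $y\sim\rho(\cdot\mid s\langle w,x\rangle+\sqrt{1-s^2}\,g)$, with $g\sim\mathsf N(0,1)$ independent.
- $\mathsf N_\rho(s)$: we observe $(y,x/\|x\|)$ from the same model.
- $\mathsf S_\nu(s)$: we draw $(Y,z)$ from $\nu_d$ and replace $z$ by a uniform unit vector having inner product $s$ with it.

**Definition 1 (Sample exponent).** For such a family $\mathsf F$, let $\mathsf a(\mathsf F)$ be the infimum of all $a$ with the following property. There are constants $C,c>0$ and a polynomial-time algorithm such that, for all large $d$, all $s\in[1/d,1]$ and all $w$, the algorithm takes $s$ and $\lceil d^as^{-C}\rceil$ samples of $\mathsf F(s)$ and returns a unit vector $\hat w$ with $\mathbb P(|\langle\hat w,w\rangle|\ge c)\ge c$.

We have $\mathsf a(\mathsf G_\rho)\le\mathsf a(\mathsf N_\rho)\le k/2$. The first inequality is immediate, and the second follows from harmonic tensor unfolding (Appendix A).

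**Definition 2 (Semigroup of a link).** Let $\mathcal S(\rho)$ be the set of nonempty finite sums of elements of $\{n\ge1:\zeta_n\ne0\}$. The link is *full* if $\mathcal S(\rho)=\{k,k+1,\dots\}$.

Fullness is generic, since it only asks that finitely many coefficients be nonzero. For an example, take a binary label whose conditional mean is a bounded function of $G$ with suitably prescribed first $2k-1$ Hermite coefficients.

**Conventions.** Algorithms use real arithmetic and can draw Gaussian and uniform variables. Links are known: we can sample their label marginals and evaluate their coefficient functions. Constants may depend on the links but not on $d$, $s$ or $\theta$, and $d$ is sufficiently large. We write
$$N=\lceil\log^2d\rceil,\qquad L=\lceil4k\log_2d\rceil,$$
and call a quantity *negligible* if it is $e^{-\Omega(N)}$.

## 3 Simulating spherical single-index models

Fix a source link $\rho$ of exponent $k$. For $\ell\ge1$, let $n(\ell)$ be the least $n\in\mathcal S(\rho)$ such that $n\ge\ell$ and, if $k$ is even, $n-\ell$ is even. Given $\kappa\in(0,1)$, define the envelope
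$$b_0=\tfrac12,\qquad b_\ell=\kappa^{n(\ell)}\,d^{-(n(\ell)-\ell)/4},\tag{2}$$
with $b_\ell=0$ if no such $n$ exists.

**Definition 3 (Dominated model).** A family $(\mathbb P_u)_{u\in\mathbb S^{d-1}}$ of laws of $(Y,z)$ is *$(\rho,\kappa)$-dominated* if there are a known law $\pi$ and known functions $F_0,\dots,F_L$, with $|F_\ell|\le b_\ell$, such that for all $u$,
$$\Big\|\frac{d\mathbb P_u}{d(\pi\otimes\tau_d)}-1-\sum_{\ell=0}^LF_\ell(Y)Q_\ell(\langle u,z\rangle)\Big\|_{L^1(\pi\otimes\tau_d)}\le d^{-k}.$$

**Theorem 1 (Simulation).** *There are constants $B,C$, depending only on $\rho$, such that the following holds. Let*
$$d=\lfloor D/B\rfloor,\quad s\in[1/D,1],\quad \theta\in[d^{-1/7},1],\quad m=\lceil\theta d^{k/2}\rceil,\quad \kappa=s\theta^2N^{-13},$$
*and let $(\mathbb P_u)$ be $(\rho,\kappa)$-dominated in dimension $d$. There is a two-stage polynomial-time algorithm that takes $Cs^{-2k}m\log d$ samples of $\mathsf N_\rho(s)$ in dimension $D$. It outputs a matrix $R\in\mathbb R^{d\times D}$ with orthonormal rows and a list of at most $d^C$ datasets.*

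*For every $w$, with probability $1-o(1)$ over the first stage:*

1. *$\|Rw\|^2\ge1/(2B)$.*
2. *There is an index, determined by $w$ and the first stage, whose dataset has conditional law within $o(1)$ in total variation of $\mathbb P_u^{\otimes m}$, where $u=Rw/\|Rw\|$.*

The first stage computes weak estimators of $w$, which we call *hints* (Appendix B). The second stage builds the target one harmonic at a time, using three operations (Appendix C). Multiplying by a hint lowers the degree, at an amplitude cost of about $d^{-1/4}$ per degree. Adding input vectors adds their degrees. A signed average of random rotations isolates one degree.

Our first consequence concerns general spherical models. For a full link and $\ell<k$, we have $n(\ell)=k$, except that $n(\ell)=k+1$ when $k$ is even and $\ell$ is odd.

**Theorem 2 (One hypothesis for many lower bounds).** *Let $\rho$ be full, with exponent $k$. Let $\nu=(\nu_d)$ be spherical SIMs such that, for some constant $C$,*
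$$\|\xi_\ell\|_q\le Cq^C\,d^{-(n(\ell)-\ell)/4}\qquad\text{for all }1\le\ell<k,\ q\ge2.\tag{3}$$
*If $\mathsf a(\mathsf N_\rho)=k/2$, then $\mathsf a(\mathsf S_\nu)\ge k/2$.*

For odd $k$, the case $q=2$ of (3) says precisely that $\mathsf M_\star(\nu_d)\gtrsim d^{k/2}$. Larger values of $q$ impose a tail condition. Nothing is assumed about degrees $\ell\ge k$ or about the radial law. So, under a single hardness hypothesis, no noise-tolerant polynomial-time algorithm can combine the harmonics of such a model to beat the predicted exponent $k/2$.

## 4 Simulating Gaussian single-index models

The powers of $d$ in (2) match the Gaussian rates in (1). This gives the following lemma.

**Lemma 1.** *If $\mathcal S(\rho')\subseteq\mathcal S(\rho)$ and $s'\le\kappa N^{-3}$, then $\mathsf G_{\rho'}(s')$ is $(\rho,\kappa)$-dominated.*

Theorem 1 therefore outputs Gaussian samples, norms included, at signal level $s\theta^2N^{-16}$. For example, take $s=1/2$ and $\theta=\log^{-3}d$. Then $o(d^{k/2})$ normalized samples of a fixed model yield $d^{k/2}/\log^3d$ Gaussian samples at an inverse polylogarithmic signal level.

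**Theorem 3.** *Let $\rho$ have exponent $k$, and let $\mathcal S(\rho')\subseteq\mathcal S(\rho)$. If $\mathsf a(\mathsf G_{\rho'})<k/2$, then $\mathsf a(\mathsf N_\rho)<k/2$.*

Combining this with $\mathsf a(\mathsf G_\rho)\le\mathsf a(\mathsf N_\rho)$ answers the questions of the introduction.

**Corollary 1.** *For every link $\rho$ of exponent $k\ge3$,*
$$\mathsf a(\mathsf G_\rho)=k/2\quad\Longleftrightarrow\quad\mathsf a(\mathsf N_\rho)=k/2.$$
*Whether these equalities hold depends only on $\mathcal S(\rho)$. In particular, they hold for all full links of exponent $k$ or for none.*

Lemma 1 and Theorems 2 and 3 are proved in Appendix D.

**Remark 4.1 (Single samples cannot be converted).** Suppose a Markov kernel maps one spherical SIM to another, for every $w$. Averaging over $w$, it maps the null model to the null model. The new likelihood ratio is therefore a conditional expectation of the old one. Integrating over $w$ against a degree-$\ell$ harmonic and applying Jensen's inequality gives $\|\xi'_\ell\|_2\le\|\xi_\ell\|_2$. Such a kernel cannot close the gap in (1). In particular, attaching an independent radius does not work.

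## 5 Revisiting the partial trace

In tensor PCA one observes $Y=\beta w^{\otimes k}+W$, where $W$ is a standard Gaussian vector in the space of symmetric $k$-tensors. Polynomial-time recovery is known for $\beta\gtrsim d^{k/4}$. Partial traces give especially fast estimators [HSSS16], and they play the role of the norm. The analogue of normalization is to observe only $\Pi Y$, where $\Pi$ is the orthogonal projection onto traceless tensors.

**Theorem 4.** *Let $k\ge3$ and $\varepsilon>0$. Suppose a polynomial-time algorithm achieves constant overlap with constant probability from $Y$ at $\beta=d^{k/4-\varepsilon}$. Then, for some $\delta>0$, a polynomial-time algorithm does so from $\Pi Y$ at $\beta=d^{k/4-\delta}$.*

The converse is immediate. The proof, in Appendix E, uses the same hints.

## 6 Conclusion

The norms of the inputs act as a free weak estimator of $ww^{\mathsf T}$. Just below the sample threshold, a polynomial-time algorithm can compute a replacement of nearly the same quality. Our results transfer hardness between models; they do not prove that any model is hard. Two questions remain open.

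**Constant signal.** The reduction loses at least a polylogarithmic factor in $s$. It does not apply to an algorithm that works only at a fixed noise level. It also does not show that the two exponents in Corollary 1 coincide if both are below $k/2$.

**Missing degrees.** We do not know how to produce degree $k+1$ from degree $k$ alone without a polynomial loss in amplitude. This is why the semigroup appears in Theorem 3.

## A Harmonic analysis on the sphere

We use the following standard facts [DX13, Bec92]. Let $z\sim\tau_d$, and let $\Psi$ be a homogeneous harmonic polynomial of degree $n$.

**(A1) Reproducing property.** $\mathbb E[Q_\ell(\langle w,z\rangle)\Psi(z)]=\mathbf 1_{\ell=n}\Psi(w)/\sqrt{n_{d,n}}$.

**(A2) Funk–Hecke formula.** If $z'$ is uniform subject to $\langle z,z'\rangle=t$, then $z'\sim\tau_d$ and $\mathbb E[\Psi(z)\mid z']=P_n(t)\Psi(z')$.

**(A3) Laplace's formula.** $P_\ell(t)=\mathbb E(t+i\sqrt{1-t^2}Z)^\ell$, where $Z$ is one coordinate of a uniform point on $\mathbb S^{d-2}$. For fixed $\ell$, it follows that $P_\ell(t)=t^\ell+O(1/d)$ coefficientwise.

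**(A4) Hypercontractivity.** A polynomial $p$ of degree $n\ge1$ in a standard Gaussian or uniform spherical vector satisfies $\|p\|_q\le q^{n/2}\|p\|_2$ for $q\ge2$. Markov's inequality with $q=N$ shows that $|p|>N^n\|p\|_2$ has negligible probability. By Jensen's inequality, the same tail bound holds for any conditional expectation of $p$.

**(A5) Dimensions.** $n_{d,\ell}\le d^\ell$, and $n_{d,\ell}=(1+O(\ell^2/d))d^\ell/\ell!$ for $\ell\le N$.

Define $\alpha_{n,\ell}$ by $t^n=\sum_{\ell\le n}\alpha_{n,\ell}P_\ell(t)$. By (A3), $\alpha_{n,n}\to1$ for fixed $n$. Since $\alpha_{n,\ell}=\sqrt{n_{d,\ell}}\,\mathbb E[z_1^nQ_\ell(z_1)]$ and $\mathbb Ez_1^{2n}\le(2n/d)^n$, Cauchy–Schwarz gives
$$|\alpha_{n,\ell}|\le(2n)^{n/2}d^{-(n-\ell)/2}.\tag{4}$$

**Lemma 2.** *Fix $n\geq1$ with $\zeta_n\ne0$, and let $T_n=\operatorname{sign}\zeta_n\in\{\pm1\}$. Under $\mathsf N_\rho(s)$ in dimension $D$, every homogeneous harmonic $\Psi$ of degree $n$ satisfies*
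$$\mathbb E[T_n(y)\Psi(z)]=g_n\Psi(w)/\sqrt{n_{D,n}},\qquad\text{where } g_n:=\mathbb E[T_n(y)Q_n(\langle w,z\rangle)]\asymp s^n.$$

*Proof.* The identity follows from (A1). For the estimate, write $\mathbb E[T_n(y)\mid x]=\sum_js^jt_jh_j(\langle w,x\rangle)$, where $\sum t_j^2\le1$ and $t_n=\mathbb E|\zeta_n|>0$.

Let $e_j=\mathbb E[h_j(\langle w,x\rangle)Q_n(\langle w,z\rangle)]$. Then $e_j=0$ for $j<n$, and $e_n=\alpha_{n,n}\mathbb E\|x\|^n/\sqrt{n!\,n_{D,n}}\to1$. Bessel's inequality gives $\sum_{j>n}e_j^2\le1-e_n^2\to0$. Hence $g_n=\sum_{j\ge n}s^jt_je_j=s^n(t_n+o(1))$, uniformly in $s$. ∎

We also use the harmonic tensor unfolding theorem of [JKMS25, Appendix F]. It states that if $k\ge3$, $\|T\|_2=1$, $\|T\|_\infty=O(1)$ and $\mathbb E[T(Y)Q_k(\langle w,z\rangle)]=g$, then $O(D^{k/2}/g^2)$ samples suffice to reach overlap $1/4$ with probability $1-o(1)$, in time polynomial in $D$ and the sample size. With Lemma 2, this learns $\mathsf N_\rho(s)$ from $O(D^{k/2}s^{-2k})$ samples.

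## B Hints

In each residue class modulo $k$, choose the least $n\geq1$ with $\zeta_n\ne0$, if there is one. These integers form a finite set $\mathcal G$ that generates $\mathcal S(\rho)$. Put $K=\max\mathcal G$ and $B=1+K+2k$.

Apply one Haar rotation to all inputs, and write $w$ for the rotated direction. Form $B$ disjoint blocks of $d$ coordinates: an output block $0$, hint blocks $1,\dots,K$, and $2k$ auxiliary blocks. From now on, $z_b$ and $w_b$ denote restrictions to block $b$, and $\hat w_b=w_b/\|w_b\|$. With probability $1-o(1)$, every block has $\|w_b\|^2\ge1/(2B)$. We condition on such a rotation. Let $R$ be the rotation followed by restriction to block $0$, so that $u=\hat w_0$.

A *measurement* on distinct blocks $b_1,\dots,b_k$ is a random tensor $U\in(\mathbb R^d)^{\otimes k}$ with
$$\mathbb EU=\beta\,\hat w_{b_1}\otimes\cdots\otimes\hat w_{b_k},\qquad \beta^2\asymp\theta d^{k/2},\qquad \operatorname{Cov}(U)\preceq I.$$
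From $M=\lceil s^{-2k}m\rceil$ samples we obtain the measurement
$$U=M^{-1/2}D^{k/2}\sum_{i\le M}T_k(y_i)\,z_{i,b_1}\otimes\cdots\otimes z_{i,b_k}.$$
Indeed, multilinear monomials are harmonic, so Lemma 2 gives the mean. Distinct multilinear monomials of degree $k$ are orthogonal under $\tau_D$ and have second moment at most $D^{-k}$. Since $|T_k|=1$, this gives the covariance bound.

Call an integer $0\le e<K$ *allowed* if $k$ is odd or $e$ is even.

**Lemma 3 (Hints).** *From $O(1)$ independent measurements one can compute in polynomial time, for every allowed $e$, a multilinear form $\phi_e$ in the blocks $1,\dots,e$ with Frobenius norm one. With probability $1-o(1)$, all these forms satisfy*
$$|\phi_e(w)|\ge\big(\theta^2d^{-1/4}/N\big)^e.$$

*Proof.* We use a network with $q$ vertices of degree $k$ and $p$ open legs.

- For even $k$, take $q=p=2$. Join the two vertices by $k-1$ edges and give each one open leg.
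- For odd $k$, take $q=3$ and $p=1$. Give the first vertex the open leg and join it to each other vertex by $(k-1)/2$ edges. Join the other two by $(k+1)/2$ edges.

Assign distinct auxiliary blocks to the edges and distinct hint blocks to the open legs. Place an independent measurement on the corresponding blocks at each vertex, and contract the edges. The result is a tensor $A$ of order $p$. Its mean is $\mu$ times the tensor product of the $\hat w_b$ on the open legs, where $\mu^2\asymp(\theta d^{k/2})^q$.

Let $t$ be a tensor product of $p$ unit vectors. Split each measurement into its mean and its centered part. This gives $\langle A,t\rangle=\sum_SA_S$, where $A_S$ uses the centered parts exactly at the vertices in $S$. The terms are orthogonal.

For nonempty $S$, let $\partial S$ count the edges and open legs leaving $S$. In both networks, $\partial S\ge p$. The term $A_S$ is a linear functional of the tensor product of the centered parts in $S$, whose covariance is at most $I$. Its coefficient tensor has an identity matrix on each of the $(k|S|-\partial S)/2$ internal edges and a unit vector on each remaining leg. Each vertex outside $S$ contributes a scalar of square $O(\theta d^{k/2})$. Therefore
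$$\mathbb EA_S^2\lesssim(\theta d^{k/2})^{q-|S|}d^{(k|S|-\partial S)/2}\lesssim\mu^2\theta^{-q}d^{-p/2}.$$

This is $o(\mu^2)$ because $\theta\ge d^{-1/7}$. By Chebyshev's inequality, $|\langle A,\bigotimes\hat w_b\rangle|\ge|\mu|/2$ with probability $1-o(1)$. Summing over the $d^p$ basis tensors $t$ gives $\mathbb E\|A\|_F^2\lesssim\mu^2\theta^{-q}d^{p/2}$. By Markov's inequality, with probability $1-o(1)$,
$$\frac{|\langle A,\bigotimes w_b\rangle|}{\|A\|_F}\gtrsim\frac{\theta^{q/2}d^{-p/4}}{\log d}\gg\big(\theta^2d^{-1/4}/N\big)^p.$$
Repeat the construction on consecutive groups of $p$ hint blocks. Let $\phi_e$ be the product of the first $e/p$ normalized forms, with $\phi_0=1$. ∎

The rotation and the hints make up the first stage. We condition on its success.

## C Proof of Theorem 1

A *probe* uses fresh source samples to return a pair $(\sigma,z)\in[-1,1]\times\mathbb S^{d-1}$ such that $z\sim\tau_d$ and $\mathbb E[\sigma\mid z]=f(\langle u,z\rangle)$ for some function $f$. We call $\sigma$ its weight and $f=\sum f_jQ_j$ its signal. It is an *$(\ell,a)$-probe* if $\|f-aQ_\ell\|_2$ is negligible. Running the probes below does not require knowing $a$.

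### C.1 Isolating a degree

**Lemma 4.** *For $1\le\ell\le L$, one call to a probe with signal $f$ yields an $(\ell,N^{-5\ell}f_\ell)$-probe.*

*Proof.* Let $t_0,\dots,t_N$ be the Chebyshev nodes of $[-\frac12,\frac12]$, with Lagrange basis $l_0,\dots,l_N$. Discrete orthogonality of the Chebyshev polynomials gives $|l_i|\le2$ on this interval. Let $c_i$ be the coefficient of $P_\ell$ in $l_i$. Interpolating $P_j$ gives
$$\sum_ic_iP_j(t_i)=\mathbf 1_{j=\ell}\qquad(0\le j\le N).$$
By Markov's inequality for derivatives of polynomials, the coefficient of $t^n$ in $l_i$ is at most $2(2N^2)^n$ in absolute value. By (4),
$$|c_i|\le2\sum_{n=\ell}^NN^{3n}d^{-(n-\ell)/2}\le4N^{3\ell}.$$

Call the given probe to get $(\sigma,z)$. Choose $i$ uniformly, and draw $z'$ uniformly with $\langle z,z'\rangle=t_i$. Return $z'$ with weight $(N+1)N^{-5\ell}c_i\sigma\in[-1,1]$.

By (A2), the new signal equals $N^{-5\ell}f_\ell Q_\ell$ in degrees up to $N$. For $j>N$, the coefficient $f_j$ is multiplied by a number of modulus at most $\max_i|P_j(t_i)|$. By (A3), this is at most $2^{-N/2}+\mathbb P(|Z|>\frac12)$, which is negligible. Since $\|f\|_2\le1$, the claim follows. ∎

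### C.2 Lowering the degree

**Lemma 5.** *Let $n\in\mathcal G$ and $1\le\ell\le n$, with $e=n-\ell$ allowed. One source sample yields an $(\ell,a_{n,\ell})$-probe with*
$$(s\theta^2N^{-6})^nd^{-e/4}\le|a_{n,\ell}|\le1.$$

*Proof.* Put $\Phi=D^{e/2}\phi_e$, so that $\|\Phi\|_{L^2(\tau_D)}\le1$. Given a source sample $(y,z)$, return $z_0/\|z_0\|$ with weight
$$T_n(y)\,\|z_0\|^\ell\,N^{-e}\Phi(z)\,\mathbf 1\{|\Phi(z)|\le N^e\}.$$
The output direction is uniform. Rotations of block $0$ that fix $u$ preserve both the law of the sample and the weight. Hence this is a probe, whatever the hints are.

By (A4) and Hölder's inequality, removing the indicator changes the degree-$\ell$ coefficient of its signal negligibly. Without the indicator, that coefficient is $N^{-e}\mathbb E[T_n(y)\Psi(z)]$, where
$$\Psi(z)=\Phi(z)\cdot\|z_0\|^\ell Q_\ell\big(\langle u,z_0/\|z_0\|\rangle\big)$$
and $Q_\ell$ refers to dimension $d$. The two factors are homogeneous harmonic polynomials in disjoint variables. So $\Psi$ is harmonic of degree $n$ on $\mathbb R^D$. By Lemmas 2 and 3, the coefficient has modulus
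$$N^{-e}g_nD^{e/2}|\phi_e(w)|\,\|w_0\|^\ell\sqrt{n_{d,\ell}/n_{D,n}}\ \gtrsim\ s^n\theta^{2e}N^{-2e}d^{-e/4}.$$
This is at least $d^{-O(1)}$, so it dominates the negligible change. Apply Lemma 4. ∎

### C.3 Adding degrees

**Lemma 6.** *Let $\ell=\ell_1+\dots+\ell_j\le L$, with all $\ell_i\ge1$. Independent calls to $(\ell_i,a_i)$-probes yield an $(\ell,\gamma\prod_ia_i)$-probe, where $\gamma\ge\frac12N^{-6\ell}$ is explicitly computable.*

*Proof.* Let $(\sigma_i,z^{(i)})$ be the outputs and put $v=\sum_iz^{(i)}$. Return $v/\|v\|$ with weight $(\|v\|/j)^\ell\prod_i\sigma_i$. By rotational symmetry, this is a probe.

Write $\Psi(v)=\|v\|^\ell Q_\ell(\langle u,v/\|v\|\rangle)=\langle H,v^{\otimes\ell}\rangle$, with $H$ symmetric and traceless. We have $\|j^{-\ell}\Psi(v)\|_2\le1$. By independence and Cauchy–Schwarz, the degree-$\ell$ coefficient of the signal is negligibly close to
$$j^{-\ell}\Big(\prod_ia_i\Big)\,\mathbb E\Big[\Psi(v)\prod_iQ_{\ell_i}(\langle u,z^{(i)}\rangle)\Big].$$

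Expand $\Psi(v)$ by its degrees in $z^{(1)},\dots,z^{(j)}$. A term contributes only if its degree in each $z^{(i)}$ is at least $\ell_i$. Since the total degree is $\ell$, only the multidegree $(\ell_1,\dots,\ell_j)$ contributes. That term is harmonic in each variable because $H$ is traceless. Let $J=\ell!/\prod_i\ell_i!$. By (A1) and (A5), the expectation equals
$$J\Big(n_{d,\ell}\Big/\prod_in_{d,\ell_i}\Big)^{1/2}=(1+o(1))\sqrt J\ge\tfrac12.$$
Apply Lemma 4 and use $j\le N$. ∎

### C.4 Assembling the target

**Step 1: a probe for every degree.** Fix $1\le\ell\le L$ with $b_\ell>0$, and write $n(\ell)=\sum n_i$ with $n_i\in\mathcal G$. We claim that $\ell=\sum\ell_i$ for some $0\le\ell_i\le n_i$, with every $n_i-\ell_i$ even if $k$ is even.

For odd $k$ this is clear. For even $k$, it suffices that the number of odd $n_i$ is at most $\ell$. Otherwise, by parity, there would be at least $\ell+2$ of them. Deleting two would contradict the minimality of $n(\ell)$.

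Discard the terms with $\ell_i=0$ and apply Lemmas 5 and 6. We obtain an $(\ell,a_\ell)$-probe that uses at most $L$ samples, with
$$|a_\ell|\ge\tfrac12(s\theta^2N^{-12})^{n(\ell)}d^{-(n(\ell)-\ell)/4}=\tfrac12N^{n(\ell)}b_\ell\ge4Lb_\ell.$$

**Step 2: guessing the amplitudes.** There are $O(1)$ numbers $a_{n,\ell}$, each of modulus between $d^{-O(1)}$ and $1$. They are determined by $w$ and the first stage. A grid of polynomial size therefore contains a point that approximates all of them to relative error $d^{-2k}$.

We run Step 3 for every grid point on the same second-stage samples, skipping a point if its probabilities are invalid. For the correct point, Lemma 6 gives estimates $\tilde a_\ell=(1+O(Ld^{-2k}))a_\ell$. In particular, $|\tilde a_\ell|\ge2Lb_\ell$.

**Step 3: rejection sampling.** Draw $Y\sim\pi$, and produce $(\sigma,z)$ in one of the following ways.

- For each $\ell\ge1$ with $b_\ell>0$, with probability $|F_\ell(Y)/\tilde a_\ell|\le1/(2L)$, call the degree-$\ell$ probe and multiply its weight by the sign of $F_\ell(Y)/\tilde a_\ell$.
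- With probability $|F_0(Y)|\le\frac12$, take a fresh uniform $z$ and $\sigma=\operatorname{sign}F_0(Y)$.
- Otherwise, take a fresh uniform $z$ and $\sigma=0$.

Accept $(Y,z)$ with probability $(1+\sigma)/2$.

The proposal has law exactly $\pi\otimes\tau_d$. Moreover, $\mathbb E[\sigma\mid Y,z]$ differs from $\sum_{\ell\le L}F_\ell(Y)Q_\ell(\langle u,z\rangle)$ by $O(Ld^{-2k})$ in $L^1$. By Definition 3, the acceptance probability is $\frac12+O(d^{-k})$, and an accepted pair has law within $O(d^{-k})$ of $\mathbb P_u$.

Make $3m$ independent proposals and keep the first $m$ accepted pairs. There are enough of them with probability $1-o(1)$. The resulting dataset is within $O(md^{-k})+o(1)=o(1)$ of $\mathbb P_u^{\otimes m}$. The two stages use $O(s^{-2k}m+mL)$ samples and polynomial time. ∎

## D Proofs of the consequences

### D.1 Proof of Lemma 1

Take $Y=(y,r)$, and let $\pi$ be the product of the label marginal and $\chi_d$. The density of $\mathsf G_{\rho'}(s')$ with respect to $\pi\otimes\tau_d$ is
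$$1+\sum_{n\ge1}(s')^n\zeta_n'(y)\,h_n(r\langle u,z\rangle).$$
Truncating at $n\le L$ costs $O(2^{-L})$ in $L^2$.

Expand $h_n(rt)=\sum_\ell\beta_{n,\ell}(r)Q_\ell(t)$, where $\ell\le n$ and $n-\ell$ is even. Each $\beta_{n,\ell}(r)$ is $r^\ell$ times a polynomial in $r^2$, so each summand is a polynomial in $x$ of degree at most $n$. By (A1),
$$\langle u,u'\rangle^n=\mathbb E[h_n(\langle u,x\rangle)h_n(\langle u',x\rangle)]=\sum_\ell\|\beta_{n,\ell}\|_2^2P_\ell(\langle u,u'\rangle).$$
Thus $\|\beta_{n,\ell}\|_2^2=\alpha_{n,\ell}$. Independence of $r$ and $z$ also gives $\|\beta_{n,\ell}\|_q\le\|\beta_{n,\ell}Q_\ell\|_q$ for $q\ge2$.

By (A4), outside a set of $(y,r)$ of negligible probability, we have $|\zeta'_n(y)|\le N^n$ and $|\beta_{n,\ell}(r)|\le N^n\sqrt{\alpha_{n,\ell}}$ for all $\ell\le n\le L$. On this good set, (4) gives
$$|(s')^n\zeta'_n\beta_{n,\ell}|\le(\kappa/2)^nd^{-(n-\ell)/4}.$$
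Let $F_\ell$ be the sum of these terms over $n\le L$ on the good set, and zero elsewhere. The truncated series has bounded $L^2$ norm, so the restriction has negligible cost in $L^1$.

Every contributing $n$ lies in $\mathcal S(\rho)$, is at least $\ell$, and has the parity of $\ell$. For $\ell\ge1$ it follows that $n\ge n(\ell)$, and hence $|F_\ell|\le b_\ell$. Finally, $|F_0|\le\sum_{n\ge3}2^{-n}\le\frac12$. ∎

### D.2 Domination of spherical models

**Lemma 7.** *Let $\rho$ be full and let $\nu$ satisfy (3). For small fixed $\delta>0$, put $s'=d^{-(4k+5)\delta}$. Then $\mathsf S_\nu(s')$ is $(\rho,\kappa)$-dominated whenever $\kappa\ge d^{-4\delta}$.*

*Proof.* Let $\pi$ be the label marginal. By (A2), the coefficients of $\mathsf S_\nu(s')$ are $P_\ell(s')\xi_\ell$. Put $X=(s')^2+(1-(s')^2)Z^2$. Using $\|\xi_\ell\|_2\le1$ and (A3), and splitting at $|Z|=\frac12$,
$$\sum_{\ell>L}P_\ell(s')^2\|\xi_\ell\|_2^2\le\mathbb E\frac{X^{L+1}}{1-X}\le2^{-L}+e^{-\Omega(d)}.$$
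For $\ell\le L$, (A3) gives $|P_\ell(s')|\le(s'+\|Z\|_L)^\ell\le(2s')^\ell$, since $\|Z\|_L\lesssim\sqrt{L/d}$.

By (A4) and (3) with $q=N$, the following bounds hold outside a label set of negligible probability:
$$|\xi_\ell|\le N^\ell\quad(k\le\ell\le L),\qquad |\xi_\ell|\le N^{C+1}d^{-(n(\ell)-\ell)/4}\quad(\ell<k).$$
We have $n(\ell)=\ell$ in the first range and $n(\ell)\le k+1$ in the second. Also $2s'N^{C+1}\le\kappa^{k+1}$. Hence $|P_\ell(s')\xi_\ell|\le b_\ell$ on the good set. Restricting to that set, as in D.1, finishes the proof. ∎

### D.3 Proof of Theorems 2 and 3

Let $\mathsf F$ be the target family, $\mathsf S_\nu$ or $\mathsf G_{\rho'}$. Suppose it has a learner that uses $d^{k/2-\varepsilon}s^{-C_0}$ samples at signal level $s$. We construct a learner for $\mathsf N_\rho(s)$ in dimension $D$ that uses at most $D^{k/2-\delta/2}s^{-2k-1}$ samples.

Choose $\delta\le1/7$ small enough for Lemma 7, and such that $(1+(4k+5)C_0)\delta<\varepsilon$. If $s<d^{-\delta}$, harmonic tensor unfolding already meets the required bound.

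Otherwise take $\theta=d^{-\delta}$, so that $\kappa\ge d^{-4\delta}$. By Lemma 1 or Lemma 7, $\mathsf F(s')$ is dominated for $s'=d^{-(4k+5)\delta}$. Our choice of $\delta$ ensures that $m=\lceil d^{k/2-\delta}\rceil$ samples suffice for the assumed learner at this level.

Apply Theorem 1. Run the learner, with its polynomial time limit, on each dataset, and map its outputs back by $R^{\mathsf T}$. With probability bounded below, one of these polynomially many candidates has constant overlap with the source direction $w$.

It remains to select a candidate. For each candidate $v$, the statistic $T_k(y)Q_k(\langle v,z\rangle)$ has variance at most one. By Lemma 2 and (A3), its mean is
$$g_kP_k(\langle v,w\rangle)=g_k\big(\langle v,w\rangle^k+o(1)\big).$$
Median-of-means with $O(s^{-2k}\log d)$ fresh samples estimates all these means to within a small constant times $g_k$, with probability $1-o(1)$. The candidate with the largest absolute estimate then has constant overlap.

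The total sample size is $O(d^{k/2-\delta}s^{-2k}\log d)$. Hence $\mathsf a(\mathsf N_\rho)\le k/2-\delta/2$. ∎

## E Proof of Theorem 4

Take the traceless instance in dimension $D$, with $\beta=D^{k/4-\delta}$ and $\delta<\min\{1/14,\varepsilon/(4k+1)\}$. Rotate it and form blocks as in Appendix B, with $K=k$. Append $J-1$ independent noise tensors and apply a $J\times J$ orthogonal matrix with constant first column. This gives $J$ independent copies with signal $\beta/\sqrt J$. We take $J$ to be a sufficiently large constant.

The restriction of a copy to $k$ distinct blocks is a measurement with $\theta=d^{-2\delta}$. So Lemma 3 provides the hints $\phi_e$, which we identify with their coefficient tensors.

Let $\mathcal H_\ell$ be the space of traceless symmetric $\ell$-tensors on block $0$. For $\ell\ge1$ with $e=k-\ell$ even and nonnegative, the map
$$T\mapsto\sqrt{k!/\ell!}\;\operatorname{Sym}(T\otimes\phi_e)$$
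is an isometry from $\mathcal H_\ell$ into the traceless $k$-tensors, because the blocks are disjoint. Apply its adjoint to a fresh copy. Conditionally on the hints, the result is exactly
$$Y_\ell=\gamma_\ell\,\Pi u^{\otimes\ell}+W_\ell,\qquad |\gamma_\ell|\asymp\beta|\phi_e(w)|\ge\beta(\theta^2/N)^kd^{-e/4},$$
where the $W_\ell$ are independent standard Gaussians in $\mathcal H_\ell$.

Now consider the target. The symmetric $k$-tensors on $\mathbb R^d$ form the orthogonal sum of the spaces $\operatorname{Sym}(\mathcal H_\ell\otimes I^{\otimes e/2})$. By Schur's lemma, each is an isometric copy of $\mathcal H_\ell$ after rescaling. In these coordinates $u^{\otimes k}$ has components $c_\ell\Pi u^{\otimes\ell}$, for computable constants $c_\ell>0$. Since
$$\langle\Pi u^{\otimes\ell},\Pi u'^{\otimes\ell}\rangle=\alpha_{\ell,\ell}P_\ell(\langle u,u'\rangle),$$
expanding $\langle u,u'\rangle^k$ and using (4) gives $c_\ell^2=\alpha_{k,\ell}/\alpha_{\ell,\ell}\lesssim d^{-e/2}$.

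Put $\beta'=d^{k/4-\varepsilon}$. Our choice of $\delta$ gives $\beta'c_\ell=o(|\gamma_\ell|)$. Guess each $\gamma_\ell$ to relative error $d^{-k}$ on a polynomial grid, and set $\eta_\ell=\beta'c_\ell/\tilde\gamma_\ell$. Use
$$\eta_\ell Y_\ell+\sqrt{1-\eta_\ell^2}\,W_\ell'$$
as the degree-$\ell$ component, where $W'_\ell$ is fresh noise. The degree-zero component, if present, does not depend on $u$ and can be sampled directly.

For the correct guess, the assembled tensor has standard Gaussian noise, and its mean is within $o(1)$ of $\beta'u^{\otimes k}$ in Frobenius norm. It is therefore within $o(1)$ in total variation of tensor PCA at signal $\beta'$.

Run the assumed algorithm for every guess and map its outputs back by $R^{\mathsf T}$. On one more fresh copy $Y'$, written in the original coordinates, each candidate $v$ has score
$$\langle Y',v^{\otimes k}\rangle=\beta J^{-1/2}\alpha_{k,k}P_k(\langle v,w\rangle)+O(\sqrt{\log d}).$$
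This holds for all candidates simultaneously with probability $1-o(1)$. The candidate with the largest absolute score has constant overlap with constant probability. ∎
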